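# On the conflict between three soft rectangle packing objectives under two-stage guillotine cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangular region is to be divided by two-stage guillotine cuts into $n$ rectangles of prescribed areas. Bui, Vidal and Hà minimize the total perimeter in $\mathcal O(n\log n)$ time, and suggest the resulting solution as a heuristic for the largest perimeter and the largest aspect ratio. We show that this running time is optimal for algebraic computation trees on unsorted input. We then determine, up to absolute constants, all the triples of approximation factors that a single solution can guarantee for the three objectives. We do so for instances whose areas differ by a factor of at most $\rho$, for such instances in a square region, and for instances with at most $n$ rectangles. The best common factor is $\Theta(\rho^{1/5})$ in the first two cases and $\Theta(n)$ in the third. Finally, the suggested heuristic has worst-case ratio $\Theta(\rho)$ for the largest perimeter and $\Theta(\rho^{3/2})$ for the aspect ratio. Giving up a constant factor on the total perimeter reduces both ratios to $\Theta(\rho^{1/4})$.

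**Keywords.** Soft rectangle packing, guillotine constraints, lower bounds, simultaneous approximation.

## 1 Introduction

A region of length $L_1$ and height $L_2$ has to be divided into rectangles of positive areas $a_1,\dots,a_n$, which sum to $L_1L_2$. Horizontal cuts split the region into layers, and vertical cuts split the layers into rectangles. We scale the instance so that $L_1=1$. Except in Section 3, we also assume that $a_1\ge\dots\ge a_n$.

A solution is a partition $\{S_1,\dots,S_m\}$ of $\{1,\dots,n\}$. A layer $S$ has height $w(S)=\sum_{i\in S}a_i$, and a rectangle $i\in S$ has length $a_i/w(S)$. Writing $c(S)=|S|\,w(S)$, the three objectives of Bui et al. (2018) are

$$
\begin{aligned}
\text{Col-Peri-Sum:}\quad &\Phi_1=2\sum_{k}\big(1+c(S_k)\big),\\
\text{Col-Peri-Max:}\quad &\Phi_2=2\max_k\max_{i\in S_k}\Big(w(S_k)+\frac{a_i}{w(S_k)}\Big),\\
\text{Col-Aspect-Ratio:}\quad &\Phi_3=\max_k\max_{i\in S_k}\max\Big(\frac{a_i}{w(S_k)^2},\frac{w(S_k)^2}{a_i}\Big).
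\end{aligned}
$$

We put $F=\Phi_1/2$, and a star denotes the optimal value over all two-stage solutions. The notation $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$.

Let $\alpha,\beta,\gamma\in[1,\infty]$. A solution is an *$(\alpha,\beta,\gamma)$-approximation* if $\Phi_1\le\alpha\Phi_1^*$, $\Phi_2\le\beta\Phi_2^*$ and $\Phi_3\le\gamma\Phi_3^*$. An infinite factor means that the objective is ignored. The triple is *attainable* on a class of instances if every instance in the class has such a solution. The *spread* of a set of rectangles is its largest area divided by its smallest area. We consider three classes:

- **Gen($\rho$)** contains the instances of spread at most $\rho$.
- **Sq($\rho$)** contains the instances of spread at most $\rho$ whose region is a square.
- **Size($n$)** contains the instances with at most $n$ rectangles.

Our main result is that, up to a constant factor in each coordinate, a triple is attainable exactly when it satisfies the three conditions in the corresponding row of Table 1. Section 4 proves necessity by explicit examples, and Section 5 proves sufficiency and gives an $\mathcal O(n^2)$ algorithm. In addition, Section 3 gives a tight time lower bound for Col-Peri-Sum in the algebraic model, and Section 6 finds the worst-case quality of its optimal solutions under the other two objectives.

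**Table 1.** Conditions for the attainability of $(\alpha,\beta,\gamma)$.

| Class | $\Phi_1$ against $\Phi_2$ | $\Phi_1$ against $\Phi_3$ | $\Phi_2$ against $\Phi_3$ |
|---|---|---|---|
| Gen($\rho$) | $\alpha^2\beta^4\ge\rho$ | $\alpha^4\gamma^4\ge\rho$ | $\beta^4\gamma\ge\rho$ |
| Sq($\rho$) | $\alpha^2\beta^6\ge\rho$ | $\alpha^6\gamma^7\ge\rho$ | $\beta^4\gamma\ge\rho$ |
| Size($n$) | $\alpha\beta^2\ge n$ | $\alpha^8\gamma^9\ge n^2$ | $\beta\ge n$ or $\gamma=\infty$ |

## 2 Applications and related work

**Land allocation.** In the Vietnamese land reform described by Bui et al. (2018), $\Phi_1$ measures the land lost to tracks and is the concern of the authorities. The objectives $\Phi_2$ and $\Phi_3$ measure the shape of the worst plot and are the concern of the farmers. A field is divided only once, so one solution has to serve both parties.

Bui et al. solve Col-Peri-Sum in $\mathcal O(n\log n)$ time, using the algorithm of Wilber (1988), and prove that the other two problems are NP-hard. They regard the conflict between the objectives as mild. On 18 random instances, their optimal solutions for $\Phi_1$ have average ratios of 1.05 for $\Phi_2$ and 1.50 for $\Phi_3$, and they propose these solutions as a heuristic. We know of no earlier worst-case analysis of this proposal, or of the trade-offs between the three objectives under two-stage cuts.

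**Soft rectangle packing.** Beaumont et al. (2001, 2002) studied two-stage partitions of the square for parallel matrix multiplication, where the spread is the ratio between the fastest and slowest processor speeds. They solved Col-Peri-Sum by dynamic programming, and already used the spread to bound its cost relative to unrestricted partitions.

The closest result on several objectives is due to Nagamochi and Abe (2007). Without the two-stage restriction, their algorithm achieves a factor of $1.25$ for the total perimeter and $2/\sqrt3$ for the largest perimeter, together with an instance-dependent bound on the aspect ratio. Mohammadi and Behroozi (2023) give a factor of $1.203$ for the total perimeter. Table 1 shows that, with two stages, no pair of constant factors is possible for the two perimeter objectives, even against two-stage optima.

We use two known properties, both proved in Section 3 of Bui et al. (2018). A *block* is a set of consecutive indices $[p,q]=\{p,\dots,q\}$, and a solution is *consecutive* if its layers are blocks.

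- **(P1)** If $S$ and $T$ are layers of an optimal solution of Col-Peri-Sum and $|S|>|T|$, then $a_i\le a_j$ for all $i\in S$ and $j\in T$.
- **(P2)** Col-Peri-Sum has a consecutive optimal solution.

**Simultaneous approximation.** The question whether one solution is nearly optimal for several objectives follows the work of Stein and Wein (1997) on scheduling. It is also related to the price of fairness of Bertsimas et al. (2011).

## 3 COL-PERI-SUM requires $\Omega(n\log n)$ algebraic operations

An algebraic computation tree works on real inputs with the operations $+,-,\times,/,\sqrt{\ }$ and sign tests. Ben-Or (1983) proved that a tree deciding membership in a set $W\subseteq\mathbb R^n$ with $K$ connected components has depth at least $c_1\log K-c_2n$, for absolute constants $c_1,c_2>0$.

**Theorem 1.** Any algebraic computation tree which receives $n$ unsorted areas and a threshold $\Phi$, and decides whether $\Phi_1^*\le\Phi$, has depth $\Omega(n\log n)$.

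*Proof.* Let $W$ be the set of positive vectors $x$ for which the instance with areas $x_i^2$ satisfies $\Phi_1^*\le4\sum_i x_i$. The tree decides membership in $W$ with $\mathcal O(n)$ additional operations.

A rectangle of area $x_i^2$ has perimeter at least $4x_i$, with equality only for a square. In a layer of $k$ squares, every side equals $1/k$. Hence $x\in W$ if and only if some partition satisfies $x_i=1/|S|$ for every layer $S$ and every $i\in S$. In particular, $W$ is finite.

Let $k$ be the largest integer with $k(k+1)/2\le n$. Take one layer of each cardinality $2,\dots,k$, and put the at most $k+1$ remaining rectangles in singleton layers. In the corresponding point of $W$, no value occurs more than $k+1$ times. Permuting its coordinates gives at least $n!/(k+1)^n=2^{\Omega(n\log n)}$ points of $W$, and each is a connected component. ∎

The same bound holds for finding an optimal partition, since a partition can be evaluated in linear time.

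## 4 Lower bounds on the trade-offs

We use the following *filling* procedure. Rectangles of area at most $t$ and total area at least $t$ can be arranged in layers with heights in $[t,3t)$: close a layer as soon as its height reaches $t$, and add any leftover to the last closed layer.

Let $I(a,b,N)$ be the instance with one *large* rectangle of area $a$ and $N$ *small* rectangles of area $b$, where $b\le a\le1/9$ and $Nb\ge\sqrt b$.

**Lemma 1.** If an $(\alpha,\beta,\gamma)$-approximation of $I(a,b,N)$ places the large rectangle in a layer of height at least $2a$, then

$$\alpha\ge\frac{a^2}{3Nb^{3/2}}\qquad\text{and}\qquad\gamma\ge\frac{4a^3}{b}.$$

*Proof.* This layer contains at least $a/b$ small rectangles, so $F\ge2a^2/b$ and $\Phi_3\ge4a^2/b$. On the other hand, we can isolate the large rectangle and fill the small ones with $t=\sqrt b$. This gives $F^*\le2+4N\sqrt b\le6N\sqrt b$ and $\Phi_3^*\le\max(9,1/a)=1/a$. ∎

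**Theorem 2.** There is an absolute constant $C$ such that, if $(\alpha,\beta,\gamma)$ is attainable on a class of Table 1, then $(C\alpha,C\beta,C\gamma)$ satisfies the three conditions of that class.

*Proof.* We may assume that $\rho\ge2$. A condition involving an infinite factor holds trivially, so we take $\beta$ finite in the first and third examples, and $\gamma$ finite in the second.

**First example.** Take $I(a,b,N)$ with $a=1/(8\beta)^2$ and $Nb\ge\sqrt a$. Filling with $t=\sqrt a$ gives $\Phi_2^*\le8\sqrt a=1/\beta$. In an $(\alpha,\beta,\gamma)$-approximation, the large rectangle therefore has length less than $1/2$, and Lemma 1 applies.

- For Gen($\rho$), let $b=a/\rho$ and $N=\lceil\sqrt a/b\rceil\le2\sqrt a/b$. Then $\alpha\ge a\sqrt\rho/6$ and $\gamma\ge4a^2\rho$. Thus $\alpha^2\beta^4\gtrsim\rho$ and $\beta^4\gamma\gtrsim\rho$.
- For Sq($\rho$), let $N=\lfloor(1-a)\rho/a\rfloor$ and $b=(1-a)/N\in[a/\rho,2a/\rho]$. Then $\alpha\ge a^{3/2}\sqrt\rho/5$ and $\gamma\ge2a^2\rho$. Thus $\alpha^2\beta^6\gtrsim\rho$ and $\beta^4\gamma\gtrsim\rho$.

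**Second example.** For a parameter $r\ge1$, take $I(a,b,N)$ with

$$t=\frac1{6\sqrt{\gamma r}},\qquad a=t^2\sqrt r,\qquad b=\frac{t^2}{\sqrt r},\qquad N=\Big\lceil\frac tb\Big\rceil .$$

The single-layer solution has height in $[t,3t]$, so $\Phi_3^*\le9\sqrt r=1/(4\gamma a)$. An $(\alpha,\beta,\gamma)$-approximation thus has $\Phi_3\le1/(4a)$, which forces the height of the large rectangle into $[2a,1/2]$. Since $Nb\le 2t$, Lemma 1 gives $\alpha\ge r^{1/4}/(216\gamma)$, that is,

$$\alpha^4\gamma^4\gtrsim r. \tag{1}$$

We now choose $r$ for each class. If the chosen value is below 1, then (1) is trivially true.

- For Gen($\rho$), let $r=\rho$.
- For Size($n$), let $r=n/(8\sqrt\gamma)$. There are at most $2+6r\sqrt\gamma\le n$ rectangles, and (1) becomes $\alpha^8\gamma^9\gtrsim n^2$.
- For Sq($\rho$), let $r=(\rho/(36\gamma))^{2/3}$, and add one rectangle of area $1-a-Nb\in[1/2,1)$. The spread is at most $1/b=\rho$. In a layer of its own, the new rectangle has aspect ratio at most 2 and adds at most 2 to $F$. Hence $\Phi_3^*\le9\sqrt r$ still holds, and $F^*\le8N\sqrt b$. The layer of the rectangle of area $a$ again has height in $[2a,1/2]$, so it cannot contain the new rectangle, and $F\ge 2a^2/b$. Thus (1) remains true, and it becomes $\alpha^6\gamma^7\gtrsim\rho$.

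**Third example.** Two conditions remain for Size($n$). Let $k=\lceil6\beta\rceil\le7\beta$. If $k>n/2$, then $\beta>n/14$ and both hold up to a constant.

Otherwise, take $k$ rectangles of area $1/k^2$, together with some *tiny* rectangles of total area at most $1/n^2$. The tiny areas will be distinct, each exceeding the sum of the smaller ones. The single-layer solution gives $\Phi_2^*\le6/k\le1/\beta$, so all lengths in an $(\alpha,\beta,\gamma)$-approximation are less than $1/2$. No layer can then consist of tiny rectangles only, and every layer has height at least $1/k^2$.

- Take the tiny areas $2^{-j}/n^2$ for $j=1,\dots,n-k$. Then $F\ge n/k^2$. Giving the tiny rectangles their own layer shows that $F^*\le4$. Hence $\alpha\beta^2\gtrsim n$.
- Take two tiny areas $\varepsilon$ and $\varepsilon^3$. Then $\Phi_3\ge1/(k^4\varepsilon^3)$. Giving them their own layer shows that $\Phi_3^*\le4/\varepsilon$. Letting $\varepsilon\to0$ yields $\gamma=\infty$. ∎

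## 5 Matching upper bounds

This section shows that, up to constants, no instance is worse than the examples above.

**Theorem 3.** There is an absolute constant $C$ with the following property. If $(\alpha,\beta,\gamma)$ satisfies the three conditions of a class of Table 1, then every instance of that class has a consecutive $(C\alpha,C\beta,C\gamma)$-approximation. Such a solution can be found with $\mathcal O(n^2)$ arithmetic operations.

We first show that a cover by suitable overlapping blocks can be turned into a solution. We then find a suitable block for each rectangle separately, and bound the cost of these blocks.

Infinite factors can be replaced by large finite ones without violating the conditions, except for $\gamma=\infty$ in Size($n$), which we keep. We also multiply $\beta$ by 2 and $\gamma$ by 16, so that $\beta\ge2$ and $\gamma\ge16$.

In any solution, rectangle 1 has height between $a_1$ and $L_2$. Therefore

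$$\Phi_2^*\ge2d,\quad\text{where } d=\max\Big(\sqrt{a_1},\,a_1,\,\frac{a_1}{L_2}\Big)\ge\frac1n,\qquad\text{and}\qquad\Phi_3^*\ge\max\Big(a_1,\frac{a_1}{L_2^2}\Big). \tag{2}$$

We also have $F^*\ge\max(1,L_2,2\sum_i\sqrt{a_i})$. Define

$$P=\beta d,\qquad G=\gamma\Phi_3^*,\qquad \ell(x)=\max\Big(\frac xP,\sqrt{\frac xG}\Big).$$

**Definition 1** (Thick and valid blocks). A block $B=[p,q]$ is *thick* if $w(B)\ge\ell(a_p)$. It is *valid* if it is thick and $w(B)\le\min(P,6\sqrt{Ga_q})$. Its spread is $r(B)=a_p/a_q$.

When a thick block is used as a layer, each of its rectangles $j$ has length at most $\min(P,\sqrt{Ga_j})$.

### 5.1 From a cover to a solution

**Lemma 2.** Let $\mathcal B$ be a family of valid blocks which covers $[1,n]$, and let $\kappa\ge1$ and $E\ge0$. Suppose that $\sum_{B\in\mathcal D}c(B)\le\kappa|\mathcal D|+E$ for every family $\mathcal D\subseteq\mathcal B$ of pairwise disjoint blocks. Then some consecutive solution satisfies

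$$F\le8(1+\kappa)F^*+2E,\qquad\Phi_2\le10P,\qquad\Phi_3\le36G.$$

*Proof.* Add to $\mathcal B$ all valid blocks with $c(B)\le1$. This preserves the hypothesis. Let $B_1,\dots,B_m$ be a subcover with the fewest blocks, listed by increasing first index. Each $B_t$ has a private index, which belongs to no other block of the subcover. Moreover, $B_t\cap B_u=\varnothing$ whenever $u\ge t+2$. Applying the hypothesis to the odd and the even blocks gives $\sum_tc(B_t)\le\kappa m+2E$.

*Number of blocks.* For $t\le m-3$, let $W_t=B_t\cup\dots\cup B_{t+3}$. We claim that $c(W_t)>1$.

The block $U=B_t\cup B_{t+1}$ is thick, and by minimality it is not in $\mathcal B$. If $c(U)>1$, the claim holds. Otherwise $U$ is not valid, so $w(U)>\min(P,\sqrt{Gb})$, where $b$ is the smallest area in $U$. The block $B_{t+3}$ is thick and its areas are at most $b$. When it is used as a layer, all its lengths are therefore less than $w(U)$. These lengths sum to 1, so $c(W_t)\ge|B_{t+3}|\,w(U)>1$.

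The blocks $W_1,W_6,W_{11},\dots$ are pairwise disjoint, and there are at least $(m-3)/5$ of them. Compare them with the consecutive optimal solution given by (P2). Those which meet several layers contain distinct boundaries between layers, so they are fewer than the layers. By the claim, at most $c(S)$ of them lie inside any one layer $S$. Hence $(m-3)/5\le F^*$, and $m\le8F^*$.

*Removal of overlaps.* For each nonempty overlap $O_t=B_t\cap B_{t+1}$, choose $e_t\in O_t$ such that both $O_t\cap[1,e_t]$ and $O_t\cap[e_t,n]$ carry at least half of the area of $O_t$. Give the indices of $O_t$ before $e_t$ to $B_t$, and the others to $B_{t+1}$. This produces a partition into blocks $S_t\subseteq B_t$.

If $e_t$ is defined, then $w(S_t)+a_{e_t}\ge w(B_t)/2$. Also $w(S_t)\ge a_{e_t}$, because a private index of $B_t$ precedes $e_t$. If $e_t$ is not defined, then $w(S_t)\ge w(B_t)/2$. In both cases,

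$$w(B_t)/4\le w(S_t)\le w(B_t).$$

All heights are thus at most $P$, all lengths at most $4P$, and all aspect ratios at most $\max(16G,36G)$. Finally, $F\le m+\sum_tc(B_t)\le8(1+\kappa)F^*+2E$. ∎

### 5.2 Construction of a cover

When they exist, let $X_i$ be the shortest thick block which ends at $i$, and $Y_i$ the shortest thick block which starts at $i$. Deleting the first index of $X_i$, or the last index of $Y_i$, leaves a set which is empty or not thick. Any such block $B=[p,q]$ therefore satisfies

$$w(B)\le a_p+\ell(a_p)\le2d\le P. \tag{3}$$

By (2), the block $[1,n]$ is thick, so $Y_1$ exists. For $i\notin Y_1$, the block $[1,i]$ is thick, so $X_i$ exists.

**Lemma 3.** Assume that $\gamma$ is finite, and that $\beta^4\gamma\ge a_1/a_n$ or $P\ge2$. Then $[1,n]$ is covered by valid blocks of the following types.

1. A block $X_i$.
2. The block $Y_1$, where $a_1<\ell(a_1)=a_1/P$.
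3. A block $Y_i$, where $i=1$ or $Ga_i\le d^2$, and
$$a_i<\ell(a_i)=\sqrt{a_i/G},\qquad w([i,n])\ge\tfrac12\sqrt\gamma\,\ell(a_i),\qquad r(Y_i)\le(\Phi_3^*)^2.$$

*Proof.* If $\{i\}$ is thick, then $X_i=Y_i=\{i\}$ is valid, because $a_i\le\Phi_3^*\le G$. Let $\mathbf s^*$ be an optimal solution of Col-Aspect-Ratio. We distinguish two cases.

*Case 1: some rectangle of $\mathbf s^*$ is longer than $P/2$.* Then $P<2$, so $\beta^4\gamma\ge a_1/a_n$. The aspect ratio of this rectangle shows that $\Phi_3^*>P^2/(4a_1)\ge\beta^2/4$. It follows that $G>P^2/a_1$ and $\ell(a_1)=a_1/P$. By (3), every block $B$ of the form $X_i$ or $Y_i$ satisfies

$$w(B)^2\le\Big(\frac{3a_1}P\Big)^2\le\frac{9a_1}{\beta^2}\le9\beta^2\gamma a_n\le36Ga_n,$$

and is thus valid. The block $Y_1$ has type 1 or 2, and the blocks $X_i$ cover the other indices.

*Case 2: all lengths in $\mathbf s^*$ are at most $P/2$.* Since $\gamma\ge4$, every layer $S$ of $\mathbf s^*$ satisfies $w(S)\ge2\ell(a_j)$ for all $j\in S$. Fix an index $i$. Let $S$ be its layer, and let $p$ and $q$ be the smallest and largest indices in $S$. At least one of the following alternatives holds.

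- **(a)** $w([p,i])\ge w(S)/2$. Then $[p,i]$ is thick and contains $X_i$. By (3), $w(X_i)\le\frac32w(S)\le\frac32\sqrt{\Phi_3^*a_i}$, so $X_i$ is valid.
- **(b)** $w([i,q])\ge w(S)/2$. Then $[i,q]$ is thick and contains $Y_i$. By (3), $w(Y_i)\le\frac32w(S)\le\frac32\sqrt{\Phi_3^*a_q}$, so $Y_i$ is valid. Moreover, $r(Y_i)\le a_i/a_q\le(\Phi_3^*)^2$ and $w([i,n])\ge\frac12\sqrt{a_i/\Phi_3^*}$.

Alternative (b) holds for $i=1$, so $Y_1$ is valid and has one of the three types.

Now let $i\notin Y_1$, and suppose that $X_i$ is not valid. Then (b) holds and $\{i\}$ is not thick. By (3), $6\sqrt{Ga_i}<w(X_i)\le2d$. Hence $Ga_i\le d^2\le P^2$, which implies $\ell(a_i)=\sqrt{a_i/G}$. Thus $Y_i$ has type 3. ∎

### 5.3 Cost of the cover

*Proof of Theorem 3.* By (2), the existence claim follows if we can apply Lemma 2 with $\kappa\lesssim1$ and $E\lesssim\alpha F^*$.

We first treat Size($n$) with $\gamma=\infty$. If $P\ge1$, all singletons are valid, and their costs $c$ sum to $L_2\le F^*$. If $P<1$, use $Y_1$ and the blocks $X_i$. By (3), they are valid and have height at most $2a_1/P\le2P/\beta^2<2/\beta^2$. Any disjoint family of them costs at most $2n/\beta^2\le2\alpha F^*$.

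In all other cases Lemma 3 applies, since in Size($n$) we now have $\beta\ge2n$ and hence $P\ge2$. We bound the cost of a disjoint family of blocks of each type. Because the areas are sorted, the product of the spreads of disjoint blocks is at most the spread of their union.

**Type 1.** Let $X=X_i=[p,i]$. For $p<j\le i$, minimality gives $w([j,i])<\ell(a_j)$. Group these indices by their areas into the ranges $[x,4x)$, with $x=a_i,4a_i,16a_i,\dots$. If a group has $N\ge1$ members and first member $j$, then $Nx\le w([j,i])<\ell(4x)$. Hence $N\le4/P+2/\sqrt{Gx}$.

The number $\nu$ of nonempty groups is at most $1+\min(|X|,\log_4r(X))$. Summing over these groups gives

$$|X|\le1+\frac{4\nu}P+\frac4{\sqrt{Ga_i}}.$$

Since $w(X)\le\min(2d,6\sqrt{Ga_i})$, we obtain

$$c(X)\le28+w(X)+\frac8\beta\min\big(|X|,\log_4r(X)\big).$$

Over a disjoint family, the last two terms sum to at most $L_2+(8/\beta)\min(n,\log_4(a_1/a_n))$. In Size($n$), we have $\beta\ge n$. In the other two classes, the first condition implies $\alpha\beta\ge\rho^{1/6}\gtrsim\log\rho$. The sum is therefore $\lesssim\alpha F^*$.

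**A common bound for types 2 and 3.** Let $Y=Y_i=[i,q]$ and $T=w([i,n])$. We have $T\ge2\ell(a_i)$. For type 2 this follows from $L_2\ge a_1/d=\beta\ell(a_1)$, and for type 3 from $\gamma\ge16$. Minimality gives $w([i,q-1])<\ell(a_i)$, so

$$w([q,n])\ge T/2\qquad\text{and}\qquad F^*\ge2\sum_{j\ge q}\sqrt{a_j}\ge\frac T{\sqrt{a_q}}. \tag{4}$$

Since $w(Y)\le2\ell(a_i)$ and $|Y|\le w(Y)/a_q$, it follows that

$$c(Y)\le\frac{4\ell(a_i)^2}{a_q}\le\frac{4\ell(a_i)^2}{T\sqrt{a_q}}\,F^*. \tag{5}$$

**Type 2.** There is at most one such block. It requires $P<1$, so it does not occur in Size($n$). By (5),

$$c(Y_1)\le\frac{4\sqrt\rho}{\beta^2}\cdot\frac{\sqrt{a_1}}d\cdot\frac{a_1}{L_2d}\cdot F^*.$$

The second and third factors are at most 1, which gives $c(Y_1)\le4\alpha F^*$ in Gen($\rho$). In Sq($\rho$), we have $L_2=1$ and $d=\sqrt{a_1}$. The third factor is then $d=P/\beta<1/\beta$, and again $c(Y_1)\le4\alpha F^*$.

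**Type 3.** Write $r=r(Y)$. If $r<64$, then (5) gives $c(Y)\le4r/G\le16$. In Sq($\rho$), the block with $i=1$ has $T=1$, so (5) gives $c(Y_1)\le4F^*\sqrt{a_1r}/G\le4F^*$. Set these blocks aside. For the others, (5) and $\sqrt r\le\Phi_3^*$ give

$$c(Y)\le\frac{8F^*}\gamma\sqrt{\frac r{\Phi_3^*}}\le\frac{8F^*}\gamma\,r^{1/4}. \tag{6}$$

Consider a nonempty disjoint family of the remaining blocks. For each class, we find a number $\sigma\le4\alpha^4\gamma^4$ such that every spread in the family is at most $\sigma$, and the product of the spreads is at most $\sigma^2$. In each case, the bound on $\sigma$ is the second condition of Table 1.

- In Gen($\rho$), take $\sigma=\rho$.
- In Sq($\rho$), take $\sigma=(\rho/\gamma)^{2/3}$. All areas in the family lie in $[a_n,a_1/G]$. The product of the spreads is thus at most $\rho/G\le\sigma^{3/2}$. Each spread satisfies $r\le\rho/G\le\rho/(\gamma\sqrt r)$, so $r\le\sigma$.
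- In Size($n$), take $\sigma=4n/\sqrt\gamma$. By (4), $na_q\ge T/2\ge\sqrt\gamma\,\ell(a_i)/4$. Hence $a_i<\sqrt{a_i/G}\le\sigma a_q$. This implies $r\le\sigma$, $a_i<1/G$ and $a_q\ge1/(G\sigma^2)$, so the product of the spreads is at most $\sigma^2$.

The function $x^{1/4}/\ln x$ is increasing for $x\ge64$. Therefore

$$\sum_Yr(Y)^{1/4}\le\frac{\sigma^{1/4}}{\ln\sigma}\sum_Y\ln r(Y)\le2\sigma^{1/4}\le3\alpha\gamma.$$

By (6), the family costs at most $24\alpha F^*$. Combining the three types, Lemma 2 applies with $\kappa=28$ and $E\lesssim\alpha F^*$. This proves existence, with some absolute constant $C_0$.

**Algorithm.** Consecutive solutions correspond to paths from $0$ to $n$ in the acyclic graph which has an arc $(p-1,q)$ for each block $[p,q]$. With prefix sums, each objective can be evaluated on an arc in constant time.

Two bottleneck path computations give the minima $\hat\Phi_2$ and $\hat\Phi_3$ over consecutive solutions. The existence claim for $(\infty,1,\infty)$ and $(\infty,\infty,1)$ shows that $\Phi_j^*\le\hat\Phi_j\le C_0\Phi_j^*$ for $j=2,3$. Delete the arcs with $\Phi_2>C_0\beta\hat\Phi_2$ or $\Phi_3>C_0\gamma\hat\Phi_3$, and find a shortest path for $\Phi_1$. The solution constructed above survives the deletion, so the path is a $(C_0\alpha,C_0^2\beta,C_0^2\gamma)$-approximation. Each step takes $\mathcal O(n^2)$ operations. ∎

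## 6 Worst-case evaluations under the other objectives

### 6.1 Best compromises

Setting the relevant factors equal in Theorems 2 and 3 gives the smallest common factor which can always be guaranteed for a set of objectives.

**Table 2.** Best common approximation factor, up to absolute constants.

| Class | $\Phi_1,\Phi_2$ | $\Phi_1,\Phi_3$ | $\Phi_2,\Phi_3$ | All three |
|---|---|---|---|---|
| Gen($\rho$) | $\rho^{1/6}$ | $\rho^{1/8}$ | $\rho^{1/5}$ | $\rho^{1/5}$ |
| Sq($\rho$) | $\rho^{1/8}$ | $\rho^{1/13}$ | $\rho^{1/5}$ | $\rho^{1/5}$ |
| Size($n$) | $n^{1/3}$ | $n^{2/17}$ | $n$ | $n$ |

We may instead keep one objective within a sufficiently large constant of its optimum. On Gen($\rho$), the best triples are then, up to constants,

$$(1,\rho^{1/4},\rho^{1/4}),\qquad(\rho^{1/2},1,\rho),\qquad(\rho^{1/4},\rho^{1/4},1).$$

Giving priority to the largest perimeter is thus the most expensive choice, especially for the aspect ratio. This agrees with the experiments of Bui et al. (2018), where the same combination has the largest average ratio, 14.01.

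### 6.2 COL-PERI-SUM as a heuristic

Solutions which minimize $\Phi_1$ exactly can be much worse than the first of these triples.

**Theorem 4.** On Gen($\rho$), every optimal solution of Col-Peri-Sum satisfies

$$\Phi_2\le5\rho\,\Phi_2^*\qquad\text{and}\qquad\Phi_3\le6\rho^{3/2}\,\Phi_3^*.$$

For each even integer $\rho\ge32$, there is an instance of spread $\rho$ on which every optimal solution of Col-Peri-Sum satisfies $\Phi_2\ge\rho\,\Phi_2^*/9$ and $\Phi_3\ge\rho^{3/2}\,\Phi_3^*/36$.

*Proof.* **Upper bounds.** Let $S$ be a layer of an optimal solution, with cardinality $k$, height $w$ and smallest area $b$.

We first bound $w$ from above. If $k=1$, then $w\le d$ and $w^2/b=b\le\Phi_3^*$. If $k\ge2$, splitting $S$ into two parts of nearly equal cardinality changes $F$ by at most $1-\lfloor k/2\rfloor w$. Thus $kw\le3$ and $w^2\le ka_1w\le3a_1$. In both cases, $w\le\sqrt3\,d$ and $w^2/b\le3\rho\,\Phi_3^*$.

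We next bound $w$ from below. If $S$ is the only layer, then $a_1/w\le d$ and $a_1/w^2\le\Phi_3^*$ by (2). Otherwise, let $y$ be any area in another layer, of cardinality $k'$ and height $w'$.

- Merging the two layers does not decrease $F$, so $1\le kw'+k'w\le2ww'/a_n$.
- Moving the rectangle of area $y$ to $S$ does not decrease $F$, so $w'\le w+(k+1)y\le w(1+2y/b)$.

Together, these inequalities give

$$\frac{a_1}{w^2}\le2\rho\Big(1+\frac{2y}b\Big). \tag{7}$$

Since $y/b\le\rho$, all lengths in $S$ are at most $a_1/w\le\sqrt6\,\rho d$. With (2), this proves the bound on $\Phi_2$.

For $\Phi_3$, take a smallest rectangle of $S$, and let $S^*$ be its layer in an optimal solution of Col-Aspect-Ratio. If $S^*\subseteq S$, then $w^2\ge b/\Phi_3^*$, so $a_1/w^2\le\rho\,\Phi_3^*$. Otherwise, choose $y$ to be an area in $S^*\setminus S$. Then $y/b\le\min(\rho,(\Phi_3^*)^2)\le\sqrt\rho\,\Phi_3^*$, and (7) gives $a_1/w^2\le6\rho^{3/2}\Phi_3^*$.

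**Lower bounds.** Take $\rho+3$ large rectangles of area $\rho^{-2}$ and $2\rho$ small rectangles of area $\rho^{-3}$. A solution with one layer, or with at least four, has $F\ge4$. With three layers, counting only the large rectangles in $c$ gives $F\ge3+(\rho+3)^2/(3\rho^2)>10/3$.

Now consider two layers. If one contains all the small rectangles and $j$ large ones, then

$$\rho^2(F-2)=(2\rho+j)(j+2)+(\rho+3-j)^2=\rho^2+10\rho+7+2(j-1)^2.$$

For $j=1$ and $\rho\ge32$, this gives $F<10/3$, so every optimal solution has two layers. Their cardinalities differ because $n=3\rho+3$ is odd. By (P1), the only other possibility is that one layer contains all the large rectangles and $u$ small ones. In that case,

$$\rho^2(F-2)=(\rho+3+u)\Big(\rho+3+\frac u\rho\Big)+\frac{(2\rho-u)^2}\rho\ge\rho^2+10\rho+9.$$

Every optimal solution is therefore of the first form, with $j=1$. It has a large rectangle of length $1/3$, so $\Phi_2\ge2/3$ and $\Phi_3\ge\rho^2/9$.

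On the other hand, the single-layer solution gives $\Phi_2^*\le6/\rho$. For the aspect ratio, use the first form with $j=\lceil\rho^{3/4}\rceil$. The mixed layer has height in $[\rho^{-5/4},2\rho^{-5/4}]$, and the other layer has height in $[1/(2\rho),1/\rho]$. Hence $\Phi_3^*\le4\sqrt\rho$, and both lower bounds follow. ∎

Without a bound on the spread, the heuristic has no guarantee for $\Phi_3$, even for $n=3$. For the areas $1/4$, $\varepsilon$ and $\varepsilon^3$ with $\varepsilon$ small, it returns a single layer with $\Phi_3\ge1/(16\varepsilon^3)$, whereas $\Phi_3^*\le4/\varepsilon$.

## 7 Conclusions

We determined, up to absolute constants, the worst-case trade-offs between the three objectives on three classes of instances. In each class, the attainable triples are described by conditions on pairs of objectives, so no further conflict arises from considering all three together. The $\mathcal O(n\log n)$ algorithm for Col-Peri-Sum is optimal for algebraic computation trees. As a heuristic for the other two problems, however, it loses polynomially more in $\rho$ than is necessary once a constant factor on the total perimeter is allowed.

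Several questions remain. Our constants are large, so an experimental study would be needed to assess the path algorithm of Section 5 at the spreads found in land allocation. We have not determined the trade-offs when $n$ and $\rho$ are bounded together, or when the total perimeter must be within a factor $1+\varepsilon$ of its optimum. Finally, Theorem 1 leaves open whether integer areas allow a linear-time algorithm on a word RAM.

## References

Beaumont, O., V. Boudet, F. Rastello, Y. Robert. 2001. Matrix multiplication on heterogeneous platforms. *IEEE Transactions on Parallel and Distributed Systems* 12(10) 1033–1051.

Beaumont, O., V. Boudet, F. Rastello, Y. Robert. 2002. Partitioning a square into rectangles: NP-completeness and approximation algorithms. *Algorithmica* 34(3) 217–239.

Ben-Or, M. 1983. Lower bounds for algebraic computation trees. *Proceedings of the 15th ACM Symposium on Theory of Computing*, 80–86.

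Bertsimas, D., V. F. Farias, N. Trichakis. 2011. The price of fairness. *Operations Research* 59(1) 17–31.

Bui, Q. T., T. Vidal, M. H. Hà. 2018. On three soft rectangle packing problems with guillotine constraints. arXiv:1805.03631.

Mohammadi, R., M. Behroozi. 2023. A divide and conquer approximation algorithm for partitioning rectangles. arXiv:2308.16899.

Nagamochi, H., Y. Abe. 2007. An approximation algorithm for dissecting a rectangle into rectangles with specified areas. *Discrete Applied Mathematics* 155(4) 523–537.

Stein, C., J. Wein. 1997. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters* 21(3) 115–122.

Wilber, R. 1988. The concave least-weight subsequence problem revisited. *Journal of Algorithms* 9(3) 418–425.
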